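# Quantifying Heuristics by the Observed Gap under Unknown Additive I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The rank of a heuristic design in a large search space can be assessed by comparing it with $N$ uniformly sampled designs. Shen, Zhao and Jia proved that, under additive i.i.d. noise with a continuous density, a design observed to beat every sample can be judged to lie in the top $113.9/N$ fraction, with Type II error probability at most 0.05. We strengthen this theorem without further evaluations or any knowledge of the noise. Our test asks whether the lead of the design exceeds $c$ times the spread of the samples. For every $c\ge0$ we determine its worst-case error probability to within $4/N$, and exactly for $c=0$. The constant 113.9 becomes 20 for $c=0$. For large $N$ it then falls in explicit steps, and at $c=1$ it reaches the noise-free value $\ln 20\approx3$. As $N\to\infty$, no test based on the same observations can guarantee a better constant for a given $c$. The results extend to other observed ranks and to sets of designs.

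**Keywords** Discrete Event Dynamic Systems · Ordinal Optimization · Heuristic · Hypothesis Testing · Concentration function

## Key notations

| Symbol | Meaning |
|---|---|
| $\Theta$ | The search space |
| $N$ | The number of uniform samples |
| $\mu$ | The distribution of the true performance of a uniform sample |
| $F$ | The c.d.f. of the noise |
| $h,\ X$ | True and observed performance of a heuristic design |
| $Y_{(t)}$ | The $t$-th smallest observed performance of the samples |
| $q(h)$ | The fraction of designs with true performance at most $h$ |
| $p$ | The fraction that defines the good enough set |
| $\beta_0$ | The allowed probability of a Type II error |

## 1 Introduction

Designing a discrete event dynamic system often means solving

$$\min_{\theta\in\Theta}J(\theta),\tag{1}$$

where $\Theta$ is too large to enumerate and $J$ is available only through simulation. In practice a heuristic supplies a design, and the user wants to know how good it is. Ordinal Optimization (Ho et al. 1992) suggests asking whether the design belongs to a small top fraction of $\Theta$.

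Shen, Zhao and Jia (2010) turned this question into a hypothesis test. The heuristic design and $N$ uniform samples are each evaluated once, with additive i.i.d. noise. If the heuristic design is observed to be the best, their Theorem 1 places it in the top $113.9/N$ at level $\beta_0=0.05$. Without noise, the same outcome would justify about $3/N$.

In this paper we find how much of this loss is necessary. One part is easy to remove: evaluating an integral in their proof gives $20/(N+1)$, and for large $N$ the observed order alone allows no better constant. Our main result passes this limit by using the observed values. Noise that misleads us about the heuristic design must also spread out the samples, so the lead of the design should be measured against that spread.

For every required ratio $c$ of lead to spread, we find the worst-case error probability to within $4/N$. The answer changes in kind at $c=1$. For $c<1$ and $\beta_0<1/e$, no fraction below $1/(e\beta_0(N+1))$ can be guaranteed. For $c\ge1$ and $N>4/\beta_0$, the fraction $N^{-1}\ln\bigl(1/(\beta_0-4/N)\bigr)$ is justified, which is asymptotically the noise-free value.

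The closest other work is that of Shen, Ho and Zhao (2009), who treat the ordered samples as a ruler and extend the method to general positions and to several independent results. For a threshold on the observed rank, the case $c=0$ of our Theorem 2 is exact, so no valid bound for such a test can be smaller. Basu et al. (2023) construct confidence limits for latent quantiles from binomial observations, using two-point worst cases and a shift parameter. Zheng et al. (2026) infer latent variables through a specified class of observation laws. In our setting the noise law is unrestricted. Algorithms for infinite-armed bandits (Aziz et al. 2018; Gong and Sellke 2023) also seek designs in a top fraction, but they evaluate designs repeatedly.

Section 2 recalls the earlier theorem and our tools, and Section 3 states the testing problem. Section 4 gives the results, Section 5 gives examples, and Section 6 concludes. The main proofs are in the Appendix.

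## 2 Preliminary

### 2.1 Brief overview of quantification by uniform samples

Theorem 1 of Shen, Zhao and Jia (2010) assumes additive i.i.d. noise with a continuous p.d.f. A design that is independent of the samples, and is observed to beat all of them, is judged to be in the top fraction

$$p=\min_{0<\gamma<1}\frac1{\gamma\beta_0}\left\{1-\left(\frac{(1-\gamma)\beta_0}{1-\gamma\beta_0}\right)^{1/N}\right\}.\tag{2}$$

The Type II error probability is then at most $\beta_0$. Their quick formula for $\beta_0=0.05$ is $113.9/N$.

Their proof bounds the error probability by $\int(1-pF(x))^N\,dF(x)$ (their Eq. 59) and then estimates this integral. Our upper bound for $c=0$ is their argument with the integral evaluated exactly.

### 2.2 Brief overview of the statistical tools

The ratio of a gap to a range is the outlier statistic of Dixon (1950). Obtaining a confidence limit from nested tests is also classical (see Buehler 1957). We use three further standard facts.

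**Fact 1** (Lévy 1937). *Let $G$ be the law of $J+W$, with $J$ and $W$ independent. For every interval $[l,u]$ there is a closed interval $I$ of the same length with $P\{W\in I\}\ge G([l,u])$.*

Indeed, $G([l,u])$ is an average over $z$ of $P\{W\in[l-z,u-z]\}$.

**Fact 2** (Wilks 1941). *If $Z_1,\dots,Z_N$ are i.i.d. with law $G$, then $E\bigl[1-G([Z_{(t)},Z_{(N)}])\bigr]\le(t+1)/(N+1)$.*

To see this, generate the $Z_i$ from uniform variables $U_i$ by the quantile function. Then $G([Z_{(t)},Z_{(N)}])\ge U_{(N)}-U_{(t)}$, whether or not $G$ has atoms.

**Fact 3.** *For $n\ge0$, $1\le t\le n+1$ and $0<p\le1$,*

$$\int_0^1P\{\mathrm{Bin}(n,ps)\le t-1\}\,ds=\frac{E\min\{t,\mathrm{Bin}(n+1,p)\}}{(n+1)p}\le\frac{t}{(n+1)p}.\tag{3}$$

This follows by summing, over $0\le i<t$, the identity

$$\int_0^p\binom ni y^i(1-y)^{n-i}\,dy=\frac{P\{\mathrm{Bin}(n+1,p)>i\}}{n+1}.$$

## 3 Problem formulation

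A *problem* is a triple $(\mu,h,F)$, where $\mu$ and $F$ are arbitrary distributions on the real line and $h$ is a real number. We observe

$$X=h+W_0,\qquad Y_i=J_i+W_i,\quad i=1,\dots,N.\tag{4}$$

The $J_i$ have law $\mu$, the $W_i$ have c.d.f. $F$, and all these variables are independent. A randomized heuristic that is independent of them is covered by conditioning on its output.

Let $q(h)=\mu((-\infty,h])$ and $0<p<1$. We call the design *good enough* if $q(h)<p$. Such a design has rank below $p|\Theta|$ however ties are broken. Following Shen, Zhao and Jia, we set

$$H_0:\ q(h)<p;\qquad H_1:\ q(h)\ge p.\tag{5}$$

A Type II error is to accept $H_0$ when $H_1$ holds. We fix $0<\beta_0<1$.

For $c\ge0$, the *gap test* accepts $H_0$ on the event

$$D_0(c):\quad Y_{(1)}-X>c\,\bigl(Y_{(N)}-Y_{(1)}\bigr).\tag{6}$$

The test of Section 2.1 is $D_0(0)$. We want to determine

$$\beta(p,c)=\sup P\{D_0(c)\},\tag{7}$$

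where the supremum is over all problems satisfying $H_1$.

Allowing arbitrary $\mu$ and $F$ does not inflate the lower bounds in Theorems 1(a) and 2. They are attained with a two-point $\mu$ and a noise with a continuous p.d.f. Such a problem is a limit of problems on finite search spaces: take a large $\Theta$ with nearly the same frequencies, round the frequency of the better value upward, and rank the heuristic designs last among ties.

## 4 Quantifying heuristics by the gap test

### 4.1 When there is no noise

Without noise, $P\{D_0(0)\}=(1-q(h))^N$. Beating all the samples therefore justifies the fraction

$$p_0=1-\beta_0^{1/N}\sim\frac{\ln(1/\beta_0)}N\qquad(N\to\infty).\tag{8}$$

This is a limit for every test, with or without noise. Given any problem, replace $\mu$ by $(1-p)\mu+p\delta_h$. The new problem satisfies $H_1$, and with probability $(1-p)^N$ none of the added designs is sampled. Hence a test whose Type II error probability never exceeds $\beta_0$ accepts $H_0$ on the original problem with probability at most $\beta_0/(1-p)^N$. This is less than one when $p<p_0$.

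### 4.2 When there is noise

#### 4.2.1 One heuristic design

Suppose that a fraction $p$ of the designs tie with the heuristic design, and that the noise takes a few separated values with cumulative probabilities $s_1,s_2,\dots$. The heuristic design receives the $i$-th value with probability $s_i-s_{i-1}$. It then beats every tied sample with probability $(1-ps_i)^N$. This leads to the sums

$$\sum_{i=1}^n(s_i-s_{i-1})(1-ps_i)^N,\qquad 0=s_0\le s_1\le\dots\le s_n\le1.\tag{9}$$

Let $A_n$ be the maximum of Eq. 9, with $A_0=0$. Let $B_n$ be its maximum subject to $s_n=1$.

A required gap limits the number of noise values that fit inside the spread. For $c>0$, let $\kappa=\kappa(c)$ be the least positive integer with $(1+c)^\kappa\ge2$, and define

$$V(p,c)=\begin{cases}\displaystyle\int_0^1(1-ps)^N\,ds=\frac{1-(1-p)^{N+1}}{(N+1)p},&c=0,\\[2mm]
B_\kappa,&c>0,\ (1+c)^\kappa<2+c,\\[1mm]
A_{\kappa-1},&c>0,\ (1+c)^\kappa\ge2+c.\end{cases}\tag{10}$$

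The sums in Eq. 9 are lower Riemann sums, and appending $s_{n+1}=1$ cannot decrease them. Thus

$$B_n\le A_n\le B_{n+1}\le V(p,0).\tag{11}$$

It follows that $V(p,c)$ is a non-increasing step function of $c$, whose steps lie at points that do not depend on $p$.

**Theorem 1**

**Assumptions:**

1. *Each observed performance is the true performance plus a noise.*
2. *The noises are i.i.d. and independent of the designs. Their distribution is arbitrary and unknown.*
3. *The $N$ samples are independent of each other and of the heuristic design.*

**Conclusion:**

**(a)** *For all $N\ge1$, $0<p<1$ and $c\ge0$,*

$$V(p,c)\le\beta(p,c)\le\bar\beta(p,c):=\min\Bigl\{V(p,0),\ V(p,c)+\frac4N\Bigr\}.\tag{12}$$

**(b)** *The ratio $c$ may be chosen after seeing the data. Let $p(c)$ be the least $p\in(0,1)$ with $\bar\beta(p,c)\le\beta_0$, or $\infty$ if there is none. Let*

$$\hat p=\inf\{p(c):\ c\ge0,\ D_0(c)\text{ occurs}\},$$

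*with $\inf\emptyset=\infty$. Then $P\{q(h)\ge\hat p\}\le\beta_0$ for every problem.*

**(c)** *Let $c>0$. Consider any test based on $X,Y_1,\dots,Y_N$, possibly randomized, whose Type II error probability for Eq. 5 never exceeds $\beta_0$. There is a problem with $q(h)=0$ on which $D_0(c)$ occurs with probability one, but the test accepts $H_0$ with probability at most $\beta_0/V(p,c)$.*

**(d)** *For $c\ge1$ we have $V(p,c)=(1-p)^N$. For $0<c<1$, define*

$$\tau_0=0,\qquad\tau_n=\Bigl(\frac N{N+1-\tau_{n-1}}\Bigr)^N.$$

*Then*

$$\frac{\tau_{\kappa-1}}{(N+1)p}\le V(p,c)\le\frac{\tau_{\kappa-1}}{(N+1)p}+(1-p)^N.\tag{13}$$

*The right inequality holds for all $p$, and the left one holds when $(N+1)p\ge\kappa-1$.*

Two quick formulas follow. A design that beats every sample can be judged to be in the top fraction

$$p=\frac1{\beta_0(N+1)}.\tag{14}$$

If its lead also exceeds the spread of the samples, and $N>4/\beta_0$, it can be judged to be in the top fraction

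$$p=1-\Bigl(\beta_0-\frac4N\Bigr)^{1/N}\le\frac1N\ln\frac1{\beta_0-4/N}.\tag{15}$$

This is Eq. 8 with $\beta_0$ reduced by $4/N$. Since Eq. 12 is exact at $c=0$, the judgment $\hat p$ is never weaker than Eq. 2.

Table 1 shows some of the intermediate steps. By part (b), one may use the best column that the data satisfy.

**Table 1** Judgments for $\beta_0=0.05$. The earlier quick formula gives 11.39% in the first row and 113.9 in the second.

| Required ratio $c$ | 0 | 0.15 | 0.19 | 0.26 | 0.42 | 1 | No noise |
|---|---|---|---|---|---|---|---|
| Valid fraction for $N=1000$ | 2.00% | 1.50% | 1.37% | 1.16% | 0.81% | 0.31% | 0.30% |
| Limit of $N\,p(c)$, rounded | 20.0 | 13.8 | 12.5 | 10.6 | 7.4 | 3.0 | 3.0 |

Part (c) shows that the limiting constants cannot be improved by another use of the data. A valid test that accepts $H_0$ whenever $D_0(c)$ occurs must have $V(p,c)\le\beta_0$.

In particular, the threshold $c=1$ in Eq. 15 cannot be lowered. For $c<1$, Eq. 11 and Section A.7 give

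$$V(p,c)\ge A_1\ge\frac1e\min\Bigl\{1,\frac1{(N+1)p}\Bigr\}.$$

When $\beta_0<1/e$, this forces $p\ge1/(e\beta_0(N+1))$. For large $N$, the dependence on the error level therefore changes from $1/\beta_0$ to $\ln(1/\beta_0)$ exactly at $c=1$.

A term of order $1/N$ is needed in Eq. 12. Take $\mu=\delta_h$ and a noise uniform on $\{-R,-R^2,\dots,-R^n\}$, with $R>1+c$. Then $D_0(c)$ occurs whenever $W_0$ is strictly the smallest noise. Letting $n\to\infty$ gives $\beta(p,c)\ge1/(N+1)$, whereas $V(p,1)$ can be exponentially small.

#### 4.2.2 Multiple heuristic designs

Now let the heuristic output $m$ designs, with observed performances $X_1,\dots,X_m$. Fix integers $1\le t\le N$ and $1\le k\le M\le m$. We say that design $i$ *passes* if

$$Y_{(t)}-X_i>c\,\bigl(Y_{(N)}-Y_{(t)}\bigr).\tag{16}$$

The hypothesis $H_0$ now states that at least $k$ of the $m$ designs are good enough, and $H_1$ is its negation. We accept $H_0$ when at least $M$ designs pass.

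Put $j=m-k+1$ and $r=M-k+1$, and let

$$g(s)=P\{\mathrm{Bin}(N,ps)\le t-1\},\qquad\psi(s)=P\{\mathrm{Bin}(j,s)\ge r\}.\tag{17}$$

We extend $A_n$ and $B_n$ by replacing the sum in Eq. 9 with

$$\sum_{i=1}^n\bigl(\psi(s_i)-\psi(s_{i-1})\bigr)g(s_i).\tag{18}$$

We set $V(p,0)=\int_0^1g\,d\psi$ and keep Eq. 10 for $c>0$. Equation 11 still holds, and $m=t=1$ gives back the earlier definitions.

**Theorem 2**

**Assumptions:** *Those of Theorem 1. The $m$ designs are fixed independently of the samples and of the noises, and each is evaluated with its own noise.*

**Conclusion:** *The supremum of the Type II error probability, over all problems satisfying $H_1$, is at least $V(p,c)$ and at most*

$$\min\Bigl\{V(p,0),\ V(p,c)+\frac{2jt(t+1)}N\Bigr\}.\tag{19}$$

For $t=1$ and $k=M=m$, this gives Eq. 12 for the judgment that all the designs are good enough. It thus sharpens Corollary 1 of Shen, Zhao and Jia (2010).

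They also asked how to choose a conservative rank threshold when the noise level is unknown. For $m=1$ and $c=0$, the exact worst case is Eq. 3 with $n=N$. Hence every $t\le\beta_0(N+1)p$ is safe. In the setting of their Table 2, where $N=1000$, $p=10\%$ and $\beta_0=0.05$, the largest threshold that is safe for all problems is $t=5$.

The gap is especially useful when designs are selected by the same observations that are used to quantify them.

**Corollary 1** *Under the assumptions of Theorem 2, let $t=1$. For $c=1$, the probability that some design passes without being good enough is at most*

$$(1-p)^N+\frac{4m}N.\tag{20}$$

*For $c=0$, the worst case of this probability is at least $m/(Np+m)$.*

*Proof* Apply Theorem 2 with $k=M=1$ to the designs that are not good enough, if there are any. For $c=1$ we have $V=B_1=(1-p)^N$, which gives Eq. 20.

For $c=0$, consider problems in which none of the $m$ designs is good enough. Then $\psi(s)=1-(1-s)^m$. Since $1-ps\ge(1-s)^p$,

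$$V(p,0)\ge\int_0^1m(1-s)^{Np+m-1}\,ds=\frac m{Np+m}.\qquad\square$$

## 5 Examples

Throughout this section $\beta_0=0.05$.

*Example 1* Two published experiments

In the noisy traveling salesman experiment of Shen, Zhao and Jia (2010), the nearest neighbor tour beat 1000 samples and was judged to be in the top 12%. Equation 14 gives the top 2.0%.

In their flow shop experiment, sampling continued until the heuristic design was first beaten. It won 7480 comparisons and was judged to be in the top 1.52%. Equation 14 gives the top 0.27%. This sequential use is valid, because a wrong judgment requires the design to beat the first $N_0$ samples, where $N_0$ is the least $N$ with $1/(\beta_0(N+1))\le q(h)$.

The worst observed samples were not reported, so only $c=0$ can be applied to these data.

*Example 2* A large search space

Let $\Theta=\{0,1\}^{10000}$, let $J$ count the ones, and let the noise be normal with mean 0 and standard deviation 50. The user knows none of these details. Take $N=1000$ and a heuristic design with $h\le3600$.

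Each $Y_i-5000$ is sub-Gaussian with variance proxy 5000. Hence all the samples lie in $[4600,5400]$ except with probability at most $2000e^{-16}$. Also $X<3800$ except with probability at most $e^{-8}$. So $D_0(1)$ occurs with probability above 0.999, and the design is then judged to be in the top 0.31%. The earlier quick formula gives 11.39%, and exact evaluation would give 0.30%.

Next take $N=10000$ and $m=25$. By Corollary 1, all the designs that pass with $c=1$ can be judged simultaneously to be in the top 0.033%. With $c=0$, the same kind of judgment needs a fraction of at least 4.75%.

## 6 Conclusions

Under additive i.i.d. noise of unknown distribution, we have determined the worst-case Type II error probability of the gap test to within $4/N$. At $\beta_0=0.05$, the constant 113.9 improves to 20 whenever the earlier theorem applies. For large $N$ it improves further as the lead grows, and it reaches the noise-free constant once the lead exceeds the spread.

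The gains beyond Eq. 14 require a visible lead, and a single very bad sample can remove them by enlarging the spread. The optimality in Theorem 1(c) is a worst-case statement for a given ratio. It leaves room for better judgments on samples of a particular shape. We also do not know the best constant in the term $4/N$.

# Appendix A Proof of Theorems 1 and 2

Sections A.1–A.5 prove Theorem 2, whose case $m=t=1$ is Theorem 1(a). Sections A.6 and A.7 prove the rest of Theorem 1.

## A.1 Reduction to one order statistic

Under $H_1$, at least $j$ designs are not good enough. Fix $j$ of them. Shift all performances so that the smallest of their true performances is 0. Then $\mu((-\infty,0])\ge p$.

Let $X_*$ be the $r$-th smallest of the noises of these $j$ designs. If at least $M$ of the $m$ designs pass, then at least $r$ of these $j$ pass. Their $r$-th smallest observed performance is at least $X_*$, and decreasing $X_i$ preserves Eq. 16. Hence acceptance of $H_0$ implies the event

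$$\mathcal E=\bigl\{Y_{(t)}-X_*>c\,(Y_{(N)}-Y_{(t)})\bigr\}.$$

The variable $X_*$ is independent of the samples, and $P\{X_*\le x\}=\psi(F(x))$. Moreover,

$$\psi'(s)=j\,P\{\mathrm{Bin}(j-1,s)=r-1\}\le j.\tag{21}$$

We can write $X_*=F^{-1}(S)$, where $S$ has c.d.f. $\psi$ and $F^{-1}$ is the quantile function. Since $F(F^{-1}(S))\ge S$, every non-increasing function $f$ on $[0,1]$ satisfies

$$E f(F(X_*))\le\int_0^1f\,d\psi.\tag{22}$$

## A.2 The upper bound $V(p,0)$

For every $x$ we have $P\{Y_i\le x\}\ge pF(x)$. On $\mathcal E$, at most $t-1$ samples are observed at or below $X_*$. Conditioning on $X_*$ and using Eq. 22,

$$P\{\mathcal E\}\le E\,g(F(X_*))\le V(p,0).$$

## A.3 A bound for concentrated noise

Let $c>0$ and write $a=1+c$.

**Lemma 1** *Let $l\le u$ be real numbers, $L=u-l$, and $\varphi(x)=(x+cu)/a$. For every interval $I=[y,y+L]$,*

$$E\bigl[\mathbf 1\{\varphi(X_*)<l\}\,g(F(\varphi(X_*)))\bigr]\le V(p,c)+jt\,P\{W\notin I\},\tag{23}$$

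*where $W$ has c.d.f. $F$.*

*Proof* Put $\alpha=P\{W<y\}$ and $\omega=P\{W>y+L\}$. By Eq. 21, the event $X_*<y$ contributes at most $\psi(\alpha)\le j\alpha$ to the left side. It suffices to show that the event $X_*\ge y$ contributes at most $V(p,c)+t\omega$.

We have $u-\varphi(x)=(u-x)/a$. Therefore

$$\varphi(x)<l\iff u-x>aL.\tag{24}$$

Let $D=u-y$. If $D\le aL$, no $x\ge y$ satisfies Eq. 24, and we are done.

Assume $D>aL$. Define $x_i=u-Da^{-i}$ for $i\ge0$. This sequence is increasing, $x_0=y$, and $\varphi(x_{i-1})=x_i$. Let

$$C_1=[x_0,x_1],\qquad C_i=(x_{i-1},x_i]\quad(i\ge2).$$

Put $s_0=0$ and $s_i=F(x_i)$ for $i\ge1$. For $x\ge x_{i-1}$ we have $\varphi(x)\ge x_i$. Hence

$$g(F(\varphi(x)))\le g(s_i)\ \text{ for }x\ge x_{i-1},\qquad P\{X_*\in C_i\}\le\psi(s_i)-\psi(s_{i-1}).\tag{25}$$

*Case 1: $aL<D\le a^\kappa L$.* Here $\kappa\ge2$. If $x\ge y$ satisfies Eq. 24, then

$$u-x>aL\ge Da^{1-\kappa},$$

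so $x<x_{\kappa-1}$. Only the cells $C_1,\dots,C_{\kappa-1}$ contribute. By Eqs. 25 and 11, their total is at most $A_{\kappa-1}\le V(p,c)$.

*Case 2: $D>a^\kappa L$.* Let $\nu=\kappa$ if $a^\kappa<1+a$, and $\nu=\kappa-1$ otherwise. In the latter situation $\kappa\ge2$, so always $\nu\ge1$. By Eqs. 10 and 11, $B_\nu\le V(p,c)$. Also,

$$x_\nu-y=D(1-a^{-\nu})\ge(a^\kappa-a^{\kappa-\nu})L\ge L.$$

The last step uses $a^\kappa\ge2$ when $\nu=\kappa$, and $a^\kappa\ge1+a$ when $\nu=\kappa-1$. Thus $s_\nu\ge1-\omega$.

Next we show that

$$g(1-\omega)\le g(1)+t\omega.\tag{26}$$

In $N$ Bernoulli trials with success probability $p$, delete each success independently with probability $\omega$. If fewer than $t$ successes remain, then either there were fewer than $t$ initially, or one of the first $t$ was deleted. This proves Eq. 26.

Now apply Eq. 25 to the cells $C_1,\dots,C_{\nu-1}$. On the rest of $[y,\infty)$, bound the integrand by $g(s_\nu)\le g(1)+t\omega$. The total is at most

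$$\sum_{i=1}^{\nu-1}\bigl(\psi(s_i)-\psi(s_{i-1})\bigr)g(s_i)+\bigl(1-\psi(s_{\nu-1})\bigr)g(1)+t\omega\le B_\nu+t\omega.\qquad\square$$

## A.4 The upper bound for $c>0$

To apply Lemma 1, we need endpoints $l$ and $u$ that are independent of the samples counted by $g$. We obtain them by a coupling.

Write $\mu=p\mu_1+(1-p)\mu_2$, where $\mu_1$ is $\mu$ conditioned on $(-\infty,0]$. Since $\mu((-\infty,0])\ge p$, the remainder $\mu_2$ is a probability distribution. For $i=1,\dots,N$, take the following variables, independent of each other and of $X_*$:

- a mark $\varepsilon_i$, equal to 1 with probability $p$ and to 0 otherwise;
- $T_i$, distributed as a draw from $\mu_1$ plus an independent noise;
- $Z_i$, distributed as a draw from $\mu_2$ plus an independent noise.

Set $Y_i=T_i$ if $i$ is marked, that is, if $\varepsilon_i=1$. Otherwise set $Y_i=Z_i$. The samples then have the correct joint law. Note that $P\{T_i\le x\}\ge F(x)$.

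Let $l=Z_{(t)}$ and $u=Z_{(N)}$, computed from all $N$ variables $Z_i$. Let $\Lambda$ consist of the indices of the $t$ smallest $Z_i$ and of the largest, with ties broken by index. Then $|\Lambda|\le t+1$, and $\Lambda$ depends only on $Z=(Z_1,\dots,Z_N)$. Let $\mathcal B$ be the event that some index in $\Lambda$ is marked.

*The event $\mathcal E\cap\mathcal B$.* Let $\mathcal E'$ be the event that at most $t-1$ marked indices have $T_i\le X_*$. Then $\mathcal E\subset\mathcal E'$. The event $\mathcal E'$ and the marks are jointly independent of $\Lambda$. By the union bound and symmetry,

$$\begin{aligned}
P\{\mathcal E\cap\mathcal B\}&\le(t+1)\,P\{\mathcal E',\ \varepsilon_1=1\}\\
&\le(t+1)\,p\int_0^1P\{\mathrm{Bin}(N-1,ps)\le t-1\}\,d\psi(s)\\
&\le(t+1)\,p\,j\,\frac t{Np}=\frac{jt(t+1)}N.
\end{aligned}\tag{27}$$

The second line counts only the indices $2,\dots,N$ and uses Eq. 22. The third uses Eq. 21, and Eq. 3 with $n=N-1$.

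*The event $\mathcal E\setminus\mathcal B$.* Outside $\mathcal B$, we have $Y_i=Z_i$ for all $i\in\Lambda$. Hence $Y_{(t)}\le l$ and $Y_{(N)}\ge u$. If $\mathcal E$ also occurs, then

$$aY_{(t)}>X_*+cY_{(N)}\ge X_*+cu,$$

so $\varphi(X_*)<Y_{(t)}\le l$. In particular, at most $t-1$ marked indices have $T_i\le\varphi(X_*)$.

Given $Z$ and $X_*$, the number of such indices is binomial, with $N$ trials and success probability at least $pF(\varphi(X_*))$. Therefore $P\{\mathcal E\setminus\mathcal B\mid Z\}$ is at most the left side of Eq. 23.

Let $G$ be the law of $Z_1$. For each value of $Z$, choose $I$ by Fact 1. Lemma 1 gives

$$P\{\mathcal E\setminus\mathcal B\mid Z\}\le V(p,c)+jt\bigl(1-G([l,u])\bigr).$$

Taking expectations and using Fact 2,

$$P\{\mathcal E\setminus\mathcal B\}\le V(p,c)+\frac{jt(t+1)}{N+1}.\tag{28}$$

Equations 27 and 28, together with Section A.2, prove the upper bound in Eq. 19.

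## A.5 The lower bound

Take $\mu=p\delta_0+(1-p)\delta_b$, with $b\ge1$ chosen below. Give $j$ heuristic designs the true performance 0, and give the other $k-1$ a large negative true performance. Then $H_1$ holds.

The noise will be bounded, so we can make the latter $k-1$ designs pass with certainty. The test then accepts $H_0$ exactly on $\mathcal E$.

For $c=0$, take $b=2$ and a noise with a continuous p.d.f. supported in $[0,1]$. Then $P\{Y_i\le x\}=pF(x)$ for $x\in[0,1]$, and $F(X_*)$ has c.d.f. $\psi$. Thus $P\{\mathcal E\}=V(p,0)$.

For $c>0$, choose $\bar a>a$, $b$ and $n$ as follows.

- If $a^\kappa<1+a$, choose $\bar a$ with $\bar a^\kappa<1+\bar a$. Put $b=\bar a$ and $n=\kappa$.
- Otherwise, choose $\bar a$ with $\bar a^{\kappa-1}<2$, which is possible by the definition of $\kappa$. Put $b=1$ and $n=\kappa-1$.

Let $u=b+1$, $\varphi(x)=(x+cu)/a$, and

$$w_i=u-b\,\bar a^{\kappa-i},\qquad i=1,\dots,\kappa.$$

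In both cases $0<w_1<\dots<w_\kappa=1$. Since $\bar a>a$, we have $\varphi(w_i)<w_{i+1}\le b$ for $i<\kappa$. In the first case we also have $\varphi(w_\kappa)=u-\bar a/a<b$. Hence, for every $i\le n$,

$$\{w_{i+1},\dots,w_\kappa\}\cup\{b+w_1,\dots,b+w_\kappa\}\subset(\varphi(w_i),u].\tag{29}$$

Let $s_1,\dots,s_n$ attain the maximum that defines $V(p,c)$, and put $s_\kappa=1$. Let the noise equal $w_i$ with probability $s_i-s_{i-1}$.

For $i\le n$, let $\Gamma_i$ be the event that $X_*=w_i$ and that at most $t-1$ samples have both true performance 0 and noise at most $w_i$. These events are disjoint, and

$$\sum_{i=1}^nP\{\Gamma_i\}=\sum_{i=1}^n\bigl(\psi(s_i)-\psi(s_{i-1})\bigr)g(s_i)=V(p,c).\tag{30}$$

On $\Gamma_i$, Eq. 29 gives $Y_{(t)}>\varphi(w_i)$, and always $Y_{(N)}\le u$. So $\mathcal E$ occurs on each $\Gamma_i$, and $P\{\mathcal E\}\ge V(p,c)$.

Finally, add to each noise an independent copy of a variable $\eta$ with a continuous p.d.f. supported in $[-\delta,\delta]$. The discrete construction has finitely many outcomes, and Eq. 16 is a strict inequality. For small $\delta$, every design that passed therefore still passes. The new noise has a continuous p.d.f. This completes the proof of Theorem 2. $\square$

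## A.6 Parts (b) and (c) of Theorem 1

*Part (b).* The function $\bar\beta(\cdot,c)$ extends continuously to $[0,1]$ and equals 1 at $p=0$, so $p(c)$ is well defined. By Eqs. 10 and 11, $p(c)$ is non-increasing and takes finitely many values on each interval $[c_0,\infty)$ with $c_0>0$.

The set of $c$ for which $D_0(c)$ occurs is either empty or an interval $[0,\rho)$ with $0<\rho\le\infty$. Hence the infimum defining $\hat p$ is attained whenever it is finite. It follows that

$$\{q(h)\ge\hat p\}=\bigcup_{c:\ p(c)\le q(h)}D_0(c).$$

The index set of this union is not random. For each $c$ in it, part (a) with $p=p(c)$ gives $P\{D_0(c)\}\le\beta_0$. The events are nested, so their union, if nonempty, is the limit of an increasing sequence of them. Its probability is therefore at most $\beta_0$.

*Part (c).* Use the smoothed problem of Section A.5 with $m=t=1$. Keep the events $\Gamma_i$ defined by the discrete part of the noise.

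Conditionally on $\Gamma_i$, the heuristic design is observed as $w_i$ plus a copy of $\eta$, and the samples remain i.i.d. Each sample is a draw from a distribution $\mu^{(i)}$ on the finite set in Eq. 29, plus an independent copy of $\eta$.

This is exactly the law of the data in the problem $\mathcal P_i$ with performance distribution $\mu^{(i)}$, heuristic performance $w_i$ and noise $\eta$. Since $w_i<\varphi(w_i)$, that problem has $q(h)=0$. By Section A.5, $D_0(c)$ occurs in it with probability one.

Let $\pi_i$ be the probability that the given test accepts $H_0$ on $\mathcal P_i$. The unconditioned problem satisfies $H_1$, so Eq. 30 gives

$$\beta_0\ge\sum_iP\{\Gamma_i\}\,\pi_i\ge V(p,c)\min_i\pi_i,$$

where $i$ ranges over the indices with $P\{\Gamma_i\}>0$. A minimizing $\mathcal P_i$ is the required problem. $\square$

## A.7 The closed forms in part (d)

For $c\ge1$ we have $\kappa=1$, so $V(p,c)=B_1=(1-p)^N$.

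Let $Q_0=0$, and let $Q_n$ be the maximum of

$$\sum_{i=1}^n(y_i-y_{i-1})(1-y_i)^N\quad\text{over}\quad0=y_0\le y_1\le\dots\le y_n\le1.$$

The substitution $y_i=ps_i$ shows that $A_n\le Q_n/p$. Equality holds if some maximizer has $y_n\le p$.

Put $z=1-y_1$ and write $1-y_{i+1}=z(1-y_i')$. Maximizing over the $y_i'$ gives

$$Q_n=\max_{0\le z\le1}\bigl\{(1-z)z^N+z^{N+1}Q_{n-1}\bigr\}.$$

Suppose that $Q_{n-1}=\tau_{n-1}/(N+1)$ with $0\le\tau_{n-1}<1$. Differentiation shows that the maximum is attained at

$$z_n=\frac N{N+1-\tau_{n-1}}\in\Bigl[\frac N{N+1},1\Bigr),$$

and that it equals $z_n^N/(N+1)$. By induction, $Q_n=\tau_n/(N+1)$ and $\tau_n<1$ for all $n$.

The resulting maximizer satisfies

$$y_n=1-\prod_{i=1}^nz_i\le\sum_{i=1}^n(1-z_i)\le\frac n{N+1}.$$

Consequently,

$$A_n\le\frac{\tau_n}{(N+1)p},\quad\text{with equality if }(N+1)p\ge n.\tag{31}$$

The last term of the sum defining $B_\kappa$ is at most $(1-p)^N$. Together with Eq. 11, this gives

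$$A_{\kappa-1}\le V(p,c)\le B_\kappa\le A_{\kappa-1}+(1-p)^N.$$

Equation 13 now follows from Eq. 31.

It remains to verify the lower bound on $A_1$ used after Table 1. We have $\tau_1=(N/(N+1))^N\ge1/e$. If $(N+1)p\ge1$, Eq. 31 gives $A_1\ge1/(e(N+1)p)$. Otherwise $A_1\ge(1-p)^N\ge\tau_1\ge1/e$. $\square$
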